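# Riemann derivatives in $C^{1,1}$ vector optimization and the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ginchev, Guerraggio and Rocca proved a necessary condition for weak efficiency in unconstrained $C^{1,1}$ problems by means of the Riemann difference with nodes $0,1,2$. We ask whether it survives the use of other differences, and show that the answer depends on the number of objectives. For every $n$ there is a difference for which the condition holds for all closed convex pointed cones with nonempty interior in $\mathbf R^n$, but fails for the Pareto cone in $\mathbf R^{n+1}$. For three nodes $0<a<b<c$ and the Pareto order, the largest admissible number of objectives is governed by $\vartheta=\log(b/a)/\log(c/b)$. It is one if $\vartheta$ is irrational, infinite if $\vartheta$ is an integer, and finite otherwise. We compute it exactly when $\vartheta$ is half an odd integer, and find its order of growth as $c/b\to1$ for every fixed non-integer rational $\vartheta$. Every positive integer occurs.

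**Keywords:** vector optimization, generalized Riemann derivatives, second-order necessary conditions, number of objectives.

## 1. Introduction

A function of class $C^{1,1}$ has a locally Lipschitz derivative but need not have a Hessian, so second-order optimality conditions for it require a substitute. Hiriart-Urruty, Strodiot and Nguyen (1984) used a generalized Hessian of Clarke type, and Guerraggio and Luc (2001) carried this approach over to vector problems. Finer conditions come from directional derivatives of Peano (Dini) type, see Liu, Neittaanmäki, Křížek (2000) and Ginchev, Guerraggio, Rocca (2006).

Riemann derivatives have the advantage of being built from function values alone. They were applied to scalar problems by Ginchev and Guerraggio (1998), and to vector problems by La Torre (2003) and by Ginchev, Guerraggio and Rocca (2004). Theorem 3.3 of the last paper states that, at a weakly efficient point and in a critical direction, the quotient

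$$\Delta_R^2f(x^0,t,u)=\frac{f(x^0+2tu)-2f(x^0+tu)+f(x^0)}{t^2}$$

has a cluster point outside $-\mathrm{int}\,C$ as $t\to0^+$, whatever the ordering cone $C$.

The nodes $0,1,2$ are one choice among the generalized Riemann differences of Ash (1967). The effect of this choice has been determined for the mean value theorem (Ash, Jones, 1987; Fejzić, Freiling, Rinne, 2008) and for implications between derivatives (Ash, Catoiu, Chin, 2018). Closest to our work are Fejzić (2025) and Fejzić, Freiling (2026), who decide for geometric nodes and for three-term differences when a Riemann derivative determines the Peano derivative. Characteristic polynomials, and the distinction between rational and irrational ratios of logarithms, already appear there. All these questions concern a single scalar function. Weak efficiency is different, because the objective that prevents descent may change from point to point.

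In this paper we ask for how many objectives the necessary condition holds with a given difference $A$. We call the supremum of these numbers, under the Pareto order, the *Pareto index* $N(A)$. One might expect that a difference which works for two objectives works for any number. We show instead that the threshold can be any positive integer, even if all ordering cones are allowed below it (Theorem 3.2).

For three nodes $0<a<b<c$ and $\vartheta=\log(b/a)/\log(c/b)$ we prove that $N(A)=\infty$ for integer $\vartheta$, that $N(A)=1$ for irrational $\vartheta$, and that

$$N(A)=\max\left\{2,\ \left\lfloor \frac{2}{\log(c/b)}\,\log\frac{b(c-a)}{c(b-a)}\right\rfloor\right\}\qquad\text{for }\vartheta=\tfrac12,\tfrac32,\tfrac52,\dots$$

For every other rational $\vartheta$ the index is finite, and for fixed $\vartheta$ it has order $1/\log(c/b)$ as $c/b\to1$. For example, the nodes $1,2,3$ work for one objective only, the nodes $1,2,4$ for any number, and the nodes $1000,1100,1331$ for ten but not for eleven. To our knowledge, such thresholds have not been observed before.

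## 2. Preliminary concepts

An *ordering cone* is a closed convex pointed cone $C\subset\mathbf R^n$ with nonempty interior. Its dual cone is denoted by $C^*$. Let $f:\mathbf R^m\to\mathbf R^n$ be of class $C^{1,1}$. A point $x^0$ is a *local weakly efficient solution* if $f(x)-f(x^0)\notin-\mathrm{int}\,C$ for all $x$ near $x^0$. A direction $u$ is *critical* if $f'(x^0)u\in-(C\setminus \mathrm{int}\,C)$.

**DEFINITION 2.1** *A difference $A$ is a finite family of distinct real nodes $\beta_i$ with nonzero real weights $\alpha_i$ such that $\sum\alpha_i=\sum\alpha_i\beta_i=0$ and $\sum\alpha_i\beta_i^2=2$. It is a forward difference if all $\beta_i\ge0$. We put*

$$\Delta_Af(x^0,t,u)=\frac1{t^2}\sum_i\alpha_if(x^0+\beta_itu),$$

*and denote by $f''_A(x^0,u)$ the set of cluster points of this quotient as $t\to0^+$.*

The quotient is bounded for small $t$, so $f''_A(x^0,u)$ is nonempty and compact. For $C^2$ functions it is the single point $f''(x^0)(u,u)$. It does not change if the nodes are multiplied by $\kappa>0$ and the weights by $\kappa^{-2}$.

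**DEFINITION 2.2** *The difference $A$ is valid for $C$ if*

$$f''_A(x^0,u)\not\subset-\mathrm{int}\,C$$

*for every $m$, every $C^{1,1}$ function $f:\mathbf R^m\to\mathbf R^n$, every local weakly efficient solution $x^0$ and every critical direction $u$. The Pareto index $N(A)$ is the supremum of those $n$ for which $A$ is valid for $\mathbf R^n_+$, and is $0$ if there are none.*

**LEMMA 2.1** *$A$ is valid for $\mathbf R^n_+$ if and only if $n\le N(A)$. If $N(A)\le1$, then $A$ is not valid for any ordering cone of dimension at least two.*

*Proof.* Let $C',C$ be ordering cones and let $J$ be linear, with $J^{-1}(C)=C'$ and $J^{-1}(\mathrm{int}\,C)=\mathrm{int}\,C'$. If $f$ is a counterexample for $C'$, then $J\circ f$ is one for $C$. For the first assertion let $J$ repeat a coordinate. For the second let $J$ map $\mathbf R^2_+$ onto a plane section of $C$ through an interior point. ■

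With a forward difference we associate the operator

$$Lp(s)=\frac12\sum_{\beta_i>0}\alpha_i\beta_i^2\,p(s+\log\beta_i).$$

Its coefficients add up to $1$.

**LEMMA 2.2** *A forward difference fails to be valid for $C$ if and only if there are a bounded Lipschitz function $p:\mathbf R\to\mathbf R^n$ and $q\in \mathrm{int}\,C$ such that*

$$Lp(s)\in q+C\quad\text{and}\quad p(s)\notin \mathrm{int}\,C\qquad\text{for all }s\in\mathbf R.\tag{1}$$

*Proof.* Let $f,x^0,u$ violate Definition 2.2, and put

$$p_0(s)=-2e^{-2s}\left[f(x^0+e^su)-f(x^0)-e^sf'(x^0)u\right].$$

Since $f$ is $C^{1,1}$, both $p_0$ and $p_0'$ are bounded near $-\infty$. Moreover $Lp_0(s)=-\Delta_Af(x^0,e^s,u)$. Weak efficiency and $f'(x^0)u\in-C$ give $p_0(s)\notin \mathrm{int}\,C$ near $-\infty$.

By the Arzelà–Ascoli theorem, a subsequence of the functions $p_0(\cdot-k)$, $k\to\infty$, converges locally uniformly to a bounded Lipschitz function $p$. This function avoids $\mathrm{int}\,C$. The values of $Lp$ lie in the compact set $-f''_A(x^0,u)\subset \mathrm{int}\,C$, and hence in $q+C$ for some $q\in \mathrm{int}\,C$.

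Conversely, assume (1). Let $\tilde p$ be a mollification of $p$ so close to $p$ that $p-\tilde p+q/2\in \mathrm{int}\,C$ everywhere, and put $p_1=\tilde p-q/2$. Then $p_1(s)\notin C$ and $Lp_1(s)\in q/2+C$ for all $s$. Define

$$f(x)=-\tfrac12x^2p_1(\log|x|)\quad(x\in\mathbf R\setminus\{0\}),\qquad f(0)=0.$$

As $p_1,p_1',p_1''$ are bounded, $f$ is $C^{1,1}$ and $f'(0)=0$. We have $f(x)\notin-C$ for $x\ne0$, while $f''_A(0,1)\subset-q/2-C\subset-\mathrm{int}\,C$. ■

Call a bounded Lipschitz function $p:\mathbf R\to\mathbf R$ *admissible* if $\inf Lp>0$.

**COROLLARY 2.1** *A forward difference satisfies $N(A)<n$ if and only if there are admissible functions $p_1,\dots,p_n$ such that the sets $\{p_i\le0\}$ cover $\mathbf R$. In particular, $N(A)<n$ if some periodic admissible function is nonpositive on a closed interval of length at least $1/n$ of its period.*

If all positive nodes are integer powers of some $\lambda>1$, we take $\log\lambda$ as the unit of $s$. Then $L=\Lambda(T)$, where $Tp(s)=p(s+1)$ and $\Lambda$ is a Laurent polynomial with $\Lambda(1)=1$. In this case $L$ also acts on sequences.

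## 3. Necessary optimality conditions for general differences

The first result settles the scalar case and shows that only forward differences can work for several objectives.

**THEOREM 3.1** *Let $\sigma=\frac12\sum_{\beta_i<0}\alpha_i\beta_i^2$.*

*(i) $N(A)\ge1$ if and only if $0\le\sigma\le1$. In particular, $N(A)\ge1$ for all forward differences.*

*(ii) If $A$ has a negative node, then $N(A)\le1$.*

*Proof.* Put $L_\pm p(s)=\frac12\sum_{\pm\beta_i>0}\alpha_i\beta_i^2\,p(s+\log|\beta_i|)$.

(i) Let $x^0$ be a local minimizer. The functions $p_\pm(s)=2e^{-2s}[f(x^0\pm e^su)-f(x^0)]$ are nonnegative and bounded near $-\infty$, and $\Delta_Af(x^0,e^s,u)=L_+p_+(s)+L_-p_-(s)$. As $R\to\infty$,

$$\int_{-2R}^{-R}\Delta_Af(x^0,e^s,u)\,ds=(1-\sigma)\int_{-2R}^{-R}p_+\,ds+\sigma\int_{-2R}^{-R}p_-\,ds+O(1).$$

If $0\le\sigma\le1$, the upper limit of the quotient therefore cannot be negative. Conversely, for $f(x)=\min(x,0)^2$ and $f(x)=\max(x,0)^2$ the set $f''_A(0,1)$ is $\{2\sigma\}$ and $\{2-2\sigma\}$, respectively.

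(ii) If $\sigma\neq0$, take $f(x)=(-x-x^2,\,-\sigma\min(x,0)^2)$. The origin is a local weakly efficient solution for $\mathbf R^2_+$, the direction $1$ is critical, and $f''_A(0,1)=\{(-2,-2\sigma^2)\}$.

Let $\sigma=0$. The entire function $\omega\mapsto\sum_{\beta_i<0}\alpha_i\beta_i^2|\beta_i|^{\mathrm i\omega}$ is not identically zero. Choose $\omega>0$ such that it vanishes neither at $\omega$ nor at $2\omega$. The function

$$p_+(s)=(\cos^2\omega s+\cos\omega s,\ \cos^2\omega s-\cos\omega s)$$

avoids $\mathrm{int}\,\mathbf R^2_+$ and has mean $(\frac12,\frac12)$. By the choice of $\omega$ there is an $\mathbf R^2$-valued trigonometric polynomial $p_-$ with $L_+p_++L_-p_-\equiv(\frac12,\frac12)$. Since $L_-$ annihilates constants, we may assume that both components of $p_-$ are negative.

Put $f(0)=0$ and $f(x)=-\frac12x^2p_\pm(\log|x|)$ for $\pm x>0$. Then $f$ is $C^{1,1}$, $f'(0)=0$, the origin is weakly efficient, and $f''_A(0,1)=\{(-\frac12,-\frac12)\}$. ■

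The next criterion involves the cone only through its dimension. Its proof uses the characteristic function of a convex cone (Vinberg, 1963), which is familiar in optimization as a source of barrier functions (Güler, 1996).

**LEMMA 3.1** *Let $A$ be a forward difference whose positive nodes are integer powers of $\lambda>1$, and assume that $\Lambda$ has no zero on the unit circle. Let $\Gamma>\lambda^{n-1}$. If the Laurent expansion of*

$$W(z)=\frac{z-\lambda^{-1}}{(\Gamma-z)\Lambda(z)}$$

*on the unit circle has nonnegative coefficients, then $A$ is valid for every ordering cone in $\mathbf R^n$.*

*Proof.* Suppose that (1) holds, and restrict $p$ to the integers. The bounded sequence $v=(\Gamma-T)^{-1}p$ satisfies $(T-\lambda^{-1})v=W(T)Lp$. Since $W(1)>0$,

$$v(j+1)-\lambda^{-1}v(j)\in W(1)q+C\subset \mathrm{int}\,C.\tag{2}$$

Inverting $T-\lambda^{-1}$ by a geometric series gives $v(j)\in \mathrm{int}\,C$. As $\Gamma v(j)-v(j+1)=p(j)\notin \mathrm{int}\,C$, there is a unit vector $\zeta_j\in C^*$ with

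$$\langle\zeta_j,v(j+1)\rangle\ge\Gamma\langle\zeta_j,v(j)\rangle>0.\tag{3}$$

Consider

$$\varphi(y)=\int_{C^*}e^{-\langle\xi,y\rangle}\,d\xi,\qquad y\in \mathrm{int}\,C.$$

This function is finite and homogeneous of degree $-n$, and it is bounded away from zero on bounded subsets of $\mathrm{int}\,C$.

Fix a unit vector $\zeta\in C^*$. For $z$ in the orthogonal projection $E$ of $C^*$ onto $\zeta^\perp$, the line $z+\mathbf R\zeta$ meets $C^*$ in a half-line $\eta(z)+\mathbf R_+\zeta$, where $\eta(z)\in C^*$. Integrating first along these half-lines, we obtain

$$\langle\zeta,y\rangle\,\varphi(y)=\int_Ee^{-\langle\eta(z),y\rangle}\,dz.$$

Hence $\langle\zeta,y\rangle\varphi(y)$ does not increase when an element of $C$ is added to $y$. By (2) and homogeneity,

$$\langle\zeta_j,v(j+1)\rangle\,\varphi(v(j+1))\le\lambda^{n-1}\langle\zeta_j,v(j)\rangle\,\varphi(v(j)).$$

Together with (3), this gives $\varphi(v(j+1))\le\lambda^{n-1}\Gamma^{-1}\varphi(v(j))$. Thus $\varphi(v(j))\to0$ as $j\to+\infty$, contrary to the boundedness of $v$. ■

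Averaging the quotient $\Delta^2_R$ over finitely many step sizes is enough to produce any threshold.

**THEOREM 3.2** *Let $n\ge1$ and $\Gamma=2^{n-1/2}$, and define $A$ by*

$$\Delta_Af(x^0,t,u)=\frac{\sum_{i=0}^{M-1}\Gamma^{-i}\,\Delta_R^2f(x^0,2^it,u)}{\sum_{i=0}^{M-1}\Gamma^{-i}}.$$

*If $M$ is large enough, then $A$ is valid for every ordering cone of dimension at most $n$, and is not valid for $\mathbf R^{n+1}_+$.*

*Proof.* Take $\lambda=2$. The operator associated with $\Delta^2_R$ is $2T-1$, so for some $\kappa>0$

$$\Lambda(z)=\kappa\left(z-\tfrac12\right)\frac{1-(z/\Gamma)^M}{\Gamma-z},\qquad W(z)=\frac1\kappa\sum_{j\ge0}(z/\Gamma)^{Mj}.$$

Lemma 3.1 gives the first assertion.

For the second, let $k=2n+2$. Let $\psi$ be a continuous function of period $(n+1)k$ which is linear with slope $n-\frac12$ on $[0,k+1]$ and linear on $[k+1,(n+1)k]$. Its second slope is $-\mu$, where

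$$\mu=\frac{(n-\frac12)(k+1)}{nk-1}<1.$$

For $v=2^\psi$, the periodic function $(T-\frac12)v\ge(2^{-\mu}-\frac12)v$ has a positive minimum. The function $p=(\Gamma-T)v$ vanishes on $[0,k]$, and

$$Lp=\kappa\,(1-\Gamma^{-M}T^M)\left(T-\tfrac12\right)v.$$

Since $v$ does not depend on $M$, the function $p$ is admissible for large $M$. Corollary 2.1 yields $N(A)<n+1$. ■

**REMARK 3.1** The same difference is valid for the cone of positive semidefinite $k\times k$ matrices if and only if $k\le n$, although this cone has dimension $k(k+1)/2$. Indeed, (2) and (3) imply that all eigenvalues of $v(j)^{-1}v(j+1)$ are at least $1/2$ and that one is at least $\Gamma$. Hence $\det v(j+1)\ge\Gamma2^{1-k}\det v(j)$, which contradicts boundedness if $k\le n$. For $k>n$, embed $\mathbf R^k_+$ diagonally and argue as in Lemma 2.1.

## 4. Necessary optimality conditions for three-point differences

Three nodes $a<b<c$ determine a unique difference $A$, namely twice the second divided difference. If $a<0$, then $N(A)=1$ by Theorem 3.1, because the convexity of $\min(x,0)^2$ and $\max(x,0)^2$ gives $0\le\sigma\le1$.

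From now on $a\ge0$. We put

$$w=\frac{c(b-a)}{b(c-a)},\qquad \vartheta=\frac{\log(b/a)}{\log(c/b)}\quad(\text{for }a>0).$$

In the proofs we normalize $b=1$. The formula for a divided difference gives

$$L=\frac{K-1}{(1-a)(c-1)},\qquad Kp(s)=k_+p(s+\log c)+k_-p(s+\log a),$$

where $k_+=cw$ and $k_-=a(1-w)$. For $a=0$ we have $w=1$ and the last term is absent. For $a>0$ we have $0<w<1$, and

$$k_++k_-=1+(1-a)(c-1)>1,\qquad \frac wc+\frac{1-w}a=1.\tag{4}$$

For rational $\vartheta$ we write $\vartheta=l/r$ in lowest terms and put $\lambda=(c/b)^{1/r}$. Then $c=\lambda^r$, $a=\lambda^{-l}$ and $K=k_+T^r+k_-T^{-l}$.

In the first case the argument of Ginchev, Guerraggio, Rocca (2004) carries over. Their identity (1) expresses the Peano quotient as an average of Riemann quotients, and a similar identity is available here.

**THEOREM 4.1** *If $a=0$, or if $a>0$ and $\vartheta$ is an integer, then $A$ is valid for every ordering cone.*

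*Proof.* Take $\lambda=c$. We have

$$K-1=(T-c^{-1})\Big(k_+-(1-w)\sum_{j=1}^lc^{1-j}T^{-j}\Big),$$

where the sum is omitted if $a=0$. Applying both sides to the constant $1$ shows that $(1-w)\sum c^{1-j}<k_+$. Thus both factors are inverted, on bounded functions, by geometric series with nonnegative coefficients. Consequently $L^{-1}$ is an average of translations. If $Lp$ takes its values in $q+C$, then so does $p$, and (1) is impossible. ■

In the other cases we use the Perron–Frobenius theorem in the following form (Berman, Plemmons, 1994, Chapter 2). An irreducible nonnegative matrix has a positive eigenvector for its spectral radius, and each of its proper principal submatrices has a strictly smaller spectral radius.

**LEMMA 4.1** *Let $r,l$ be coprime positive integers, and allow the steps $j\to j+r$ and $j\to j-l$. In an interval of at least $r+l$ integers, any point can be reached from any other without leaving the interval. A shorter interval contains no closed path.*

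*Proof.* In an interval of exactly $r+l$ integers, each $j$ has exactly one successor, the point congruent to $j+r$ modulo $r+l$. By coprimality these steps form a single cycle. Shorter intervals are proper subsets of such an interval, and longer ones are chains of overlapping intervals of this kind. ■

**THEOREM 4.2** *If $a>0$ and $\vartheta$ is irrational, then $N(A)=1$. Hence $A$ is not valid for any ordering cone of dimension at least two.*

*Proof.* By Theorem 3.1, Lemma 2.1 and Corollary 2.1, it suffices to find a periodic admissible function which is nonpositive on half a period. We first solve a discrete problem with the same weights $k_\pm$ and suitably chosen steps.

By (4), for a large prime $M\geq5$ the largest term in the binomial expansion of $(k_++k_-)^M$ exceeds $1$ and is neither the first nor the last. So there are coprime positive integers $r,l$ with

$$r+l=M,\qquad\binom Ml k_+^lk_-^r>1.$$

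Put $By(j)=k_+y(j+r)+k_-y(j-l)$. Let $B_h$ be the matrix of $B$ restricted to $h$ consecutive integers, and let $\rho_h$ be its spectral radius. Counting closed paths of length $M$, we see that $B_h^M$ has a diagonal entry greater than $1$ when $h$ is large.

Let $h$ be the least integer with $\rho_h>1$. By Lemma 4.1, $h\ge M$ and $B_h$ is irreducible. Moreover $\rho_{h-2}<1$. Indeed, if $h=M$ then $\rho_{h-2}=0$, and if $h>M$ then $B_{h-1}$ is irreducible, so that $\rho_{h-2}<\rho_{h-1}\le1$. In particular, $\rho_{h'}<1$ for $h'=h+2-M$.

Define a sequence $y$ of period $2h+2$ as follows. On $\{1,\dots,h\}$ it is a positive eigenvector of $B_h$ for $\rho_h$. On the set $J=\{h+1+l,\dots,2h+2-r\}$, which has $h'$ points, it is

$$-\varepsilon(1-B_{h'})^{-1}\mathbf 1\le0,$$

where $\mathbf 1$ is the vector of ones. At the remaining points of $\{h+1,\dots,2h+2\}$ it is zero. For small $\varepsilon>0$ we have $By>y$ everywhere:

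- On $\{1,\dots,h\}$, $By-y\ge(\rho_h-1)y-O(\varepsilon)$.
- On $J$, both successors lie in $\{h+1,\dots,2h+2\}$, so $By-y=\varepsilon$.
- At each remaining point, $y=0$ and one successor lies in a block where $y$ is positive.

Let $Y$ be the piecewise linear interpolant of $y$. Then $Y\le0$ on $[h+1,2h+2]$ and

$$\inf_x\,[k_+Y(x+r)+k_-Y(x-l)-Y(x)]>0.$$

The numbers $\log c$ and $\log a$ are rationally independent. By Kronecker's theorem we can choose $\omega\ne0$ so that $(\omega\log c,\omega\log a)$ is arbitrarily close to $(r,-l)$ modulo $2h+2$. For a close enough choice, $p(s)=Y(\omega s)$ is the required function. ■

For rational $\vartheta=l/r$, let $S_k$ be the random walk with steps $r$ and $-l$, taken with probabilities $w$ and $1-w$. If $g(j)=\lambda^jy(j)$, then

$$\lambda^jKy(j)=w\,g(j+r)+(1-w)\,g(j-l).\tag{5}$$

The second identity in (4) says that $\mathbf E\lambda^{-(S_1-S_0)}=1$. By strict convexity, the mean step is positive. Hence $S_k\to+\infty$ almost surely, and with some probability $P_0>0$ the walk never goes below its starting point.

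**THEOREM 4.3** *If $a>0$ and $\vartheta=l/r$ in lowest terms with $r\ge2$, then*

$$N(A)\le\max\left\{r,\ \left\lfloor\frac{\log(1/w)}{\log\lambda}\right\rfloor\right\}.\tag{6}$$

*Proof.* Let $n>r$ and $w\lambda^n>1$. We must show that $N(A)<n$. Take a large integer $h\equiv-1\pmod r$, and put

$$D=\lceil h/n\rceil,\qquad Z=\{0,r,2r,\dots,Dr\}+h\mathbf Z.$$

Since $n>r$, the gap $\{Dr+1,\dots,h-1\}$ becomes arbitrarily long as $h$ grows. We construct an $h$-periodic sequence $y$ which vanishes on $Z$ and satisfies $Ky>y$.

The matrix of $K$ on $\mathbf Z/h\mathbf Z$, restricted to the complement of $Z$, is irreducible. Indeed, Lemma 4.1 applies to the gap. Every other point outside $Z$ lies on a path of steps $+r$ which leads from one gap to the next and avoids $Z$.

Let $\rho$ be the spectral radius of this matrix, and let $y$ be a corresponding positive eigenvector, extended by zero on $Z$. Then $Ky=\rho y$ off $Z$. If $j\in Z$, then $j-l\notin Z$ because $r$ does not divide $l$, and so $Ky(j)>0=y(j)$. It remains to prove $\rho>1$.

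Suppose $\rho\le1$. Let $P$ be the probability that the walk started at $-1$ reaches $h-1$ before it meets $Z$. By (5), $g(S_k)$ stopped on $Z$ is a nonnegative supermartingale. Thus $g(-1)\ge P\,g(h-1)$, that is, $P\le\lambda^{-h}$.

On the other hand, the walk reaches $h-1$ before $Z$ if it does the following:

1. It takes $D+1$ steps $+r$, which bring it into the gap.
2. It does not go below that position until it enters the interval $[h-r-l,h-1]$.
3. It then takes at most $r+l$ prescribed steps inside this interval to $h-1$, as Lemma 4.1 allows.

By the strong Markov property,

$$P\ge w^{D+1}P_0\min(w,1-w)^{r+l}\ge \mathrm{const}\cdot w^{h/n},$$

with a positive constant independent of $h$. Since $w^{1/n}>\lambda^{-1}$, this is a contradiction for large $h$.

To pass to a continuous function, put $\nu=(h+1)/r$, so that $\nu r\equiv1\pmod h$. The $h$-periodic sequence $Y(i)=y(ri)$ vanishes for $0\le i\le D$ and satisfies

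$$k_+Y(i+\nu r)+k_-Y(i-\nu l)>Y(i).$$

Extend $Y$ by linear interpolation and put $p(s)=Y(\nu s)$. Then $p$ is admissible, has period $h/\nu$, and vanishes on $[0,D/\nu]$. As $D/h\ge1/n$, Corollary 2.1 applies. ■

**THEOREM 4.4** *If $a>0$ and $\vartheta=l/2$ with $l$ odd, then equality holds in (6):*

$$N(A)=\max\left\{2,\ \left\lfloor\frac{2\log(1/w)}{\log(c/b)}\right\rfloor\right\}.$$

*Proof.* Let $p$ be admissible and fix $s_0$. The bounded sequence $y(j)=p(s_0+j)$ satisfies $Ky\ge y+\varepsilon$ for some $\varepsilon>0$. Put $Z=\{j:y(j)\le0\}$. We claim that:

(a) $Z$ contains no two consecutive integers;

(b) $\displaystyle\limsup_{R\to\infty}\frac{|Z\cap[0,R]|}{R}<\frac{\log\lambda}{\log(1/w)}$.

The number $\mu=\limsup_{j\to-\infty}y(j)$ satisfies $(k_++k_-)\mu\ge\mu+\varepsilon$, so $\mu>0$ by (4). Thus there are arbitrarily negative $j_0$ with $y(j_0)>0$. Start the walk at such a point. For an integer $R>j_0$, let $\tau$ be the first time at which $S_\tau\ge R$, and let $E_R$ be the event that $S_0,\dots,S_\tau\notin Z$.

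The positive part of $y$ satisfies $y^+\le\eta Ky^+$, where $\eta=(1+\varepsilon/\|y\|_\infty)^{-1}<1$. Put $g(j)=\lambda^jy^+(j)$. By (5), the process $\eta^kg(S_k)$, stopped at $\tau$ or on meeting $Z$, is a bounded submartingale. We have $\tau\ge(R-j_0)/2$, $S_\tau\le R+1$, and $g=0$ on $Z$. Therefore

$$0<g(j_0)\le\eta^{(R-j_0)/2}\,\lambda^{R+1}\,\|y\|_\infty\,\mathbf P(E_R).\tag{7}$$

In particular, $\mathbf P(E_R)>0$ for all $R$. A step $+2$ cannot jump over two consecutive integers, and $j_0$ can be arbitrarily negative. This proves (a).

Now let $z\in Z$ with $j_0<z<R-l$, and suppose that $E_R$ occurs. At the last time before $\tau$ at which the walk is below $z$, it jumps from $z-1$ to $z+1$. It then stays above $z$ until time $\tau$. So it cannot take the step $-l$ from any point of $[z+1,z+l]$, and it must pass through $z+1,z+3,\dots,z+l$. Here we use that $l$ is odd. Thus the walk visits $z+l$ before $\tau$. At its *first* visit to $z+l$ it must take the step $+2$, since the other step leads to $z$.

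Realize the walk by attaching to each integer an independent sequence of random steps, the $i$-th of which is used at the $i$-th visit, as in Diaconis, Fulton (1991). The event $E_R$ then prescribes the first step at each of the distinct points $z+l$. Hence

$$\mathbf P(E_R)\le w^{|Z\cap(j_0,R-l)|}.$$

By (7), the upper limit in (b) is at most $(\log\lambda+\frac12\log\eta)/\log(1/w)$. This proves (b).

If $n\le\log(1/w)/\log\lambda$, then by (b) no $n$ such sets $Z$ can cover the integers. So $N(A)\ge n$ by Corollary 2.1.

It remains to prove $N(A)\ge2$. Suppose that $p_1,p_2$ are admissible and that the closed sets $\{p_1\le0\}$ and $\{p_2\le0\}$ cover $\mathbf R$. By (a), neither contains two points at distance $1$, so both are nonempty. Since $\mathbf R$ is connected, they have a common point $s$. Then $s+1$ belongs to neither, which is a contradiction. ■

For all rational $\vartheta$ we have a lower bound which holds for arbitrary cones.

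**THEOREM 4.5** *For every positive rational $\vartheta$ there is $\gamma>0$ with the following property. If the nodes $0<a<b<c$ have this value of $\vartheta$ and $n\log(c/b)\le\gamma$, then $A$ is valid for every ordering cone in $\mathbf R^n$.*

*Proof.* Fix $r,l$ and let $\lambda$ vary. The definition of $k_\pm$ and (4) give

$$k_+z^r+k_-z^{-l}-1=(z-\lambda^{-1})(z-\lambda^{-2})\,Q_\lambda(z)$$

for a Laurent polynomial $Q_\lambda$. As $\lambda\to1$ we have $w\to l/(r+l)$, and $Q_\lambda$ converges coefficientwise to the Laurent polynomial $Q_1$ defined by

$$\frac{lz^r+rz^{-l}}{r+l}-1=(z-1)^2Q_1(z).$$

On the unit circle the left side vanishes only when $z^r=z^l=1$, that is, at $z=1$. Also $Q_1(1)=rl/2$. So $Q_1$ has no zero on the circle. By Cauchy's estimates there are $H>0$ and $0<\varrho<1$ such that, for all $\lambda$ near $1$, the Laurent coefficients $d_i$ of $1/Q_\lambda$ satisfy

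$$|d_i|\le H\varrho^{|i|},\qquad\sum_id_i\ge\frac1{rl}.$$

Fix $\Gamma>1$ so close to $1$ that these estimates hold for $1<\lambda\le\Gamma$ and

$$H\sum_i\varrho^{|i|}(\Gamma^{|i|}-1)<\frac1{rl}.$$

Put $\gamma=\frac r2\log\Gamma$. If $n\log(c/b)\le\gamma$, then $\lambda^{2n}\le\Gamma$. In particular, $\lambda^2\le\Gamma$ and $\lambda^{n-1}<\Gamma$.

The Laurent coefficients of $1/[(\Gamma-z)(z-\lambda^{-2})]$ on the unit circle are

$$e_j=\frac{\Gamma^{-j-1}}{\Gamma-\lambda^{-2}}\quad(j\ge-1),\qquad e_j=\frac{\lambda^{2(j+1)}}{\Gamma-\lambda^{-2}}\quad(j\le-1).$$

Hence $|e_{j-i}/e_j-1|\le\Gamma^{|i|}-1$. Up to a positive factor, the $j$-th coefficient of the function $W$ of Lemma 3.1 is

$$\sum_id_ie_{j-i}\ge e_j\Big(\sum_id_i-\sum_i|d_i|(\Gamma^{|i|}-1)\Big)>0.$$

Lemma 3.1 completes the proof. ■

**COROLLARY 4.1** *(i) Each of the values $1,2,3,\dots,\infty$ is the Pareto index of a forward three-point difference.*

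*(ii) For fixed non-integer rational $\vartheta$, the product $N(A)\log(c/b)$ stays between two positive constants as $c/b\to1$.*

*Proof.* (i) Theorems 4.1 and 4.2 give the values $\infty$ and $1$. For the nodes $1,\lambda,\lambda^3$, Theorem 4.4 gives

$$N(A)=\max\left\{2,\ \left\lfloor\frac{\log(1+\lambda^{-1}+\lambda^{-2})}{\log\lambda}\right\rfloor\right\}.$$

The quotient decreases continuously from $+\infty$ to $0$ on $(1,\infty)$.

(ii) Combine Theorems 4.3 and 4.5 with $w\to l/(r+l)$. ■

## 5. Final remarks

The preceding theorems give the following values.

| Nodes | Pareto index |
|---|---|
| $0,1,2$ and $1,2,4$ | $\infty$ |
| $-1,0,1$ and $1,2,3$ | $1$ |
| $1,2,8$ | $2$ |
| $64,80,125$ | $3$ |
| $125,150,216$ | $5$ |
| $1000,1100,1331$ | $10$ |

In the case of index $2$ the failure can be checked by hand.

**EXAMPLE 5.1** The nodes $1,2,8$ have the weights $\frac27,-\frac13,\frac1{21}$. Let $C=\mathbf R^3_+$, and for $i=1,2,3$ put

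$$P_i(s)=\max\left\{0,\ \tfrac12+\cos\left(\pi s+\tfrac{2\pi i}3\right)\right\}^2,\qquad f_i(x)=-x^2P_i(\log_2|x|),\qquad f_i(0)=0.$$

The function $f=(f_1,f_2,f_3)$ is $C^{1,1}$ and $f'(0)=0$. At every $x$ at least one component vanishes, so the origin is weakly efficient. However, $P_i$ has period $2$ and $\max\{P_i(s),P_i(s+1)\}\ge\frac14$. Therefore

$$\Delta_Af_i(0,2^s,1)=-\tfrac27\left[P_i(s)+6P_i(s+1)\right]\le-\tfrac1{14},$$

and $f''_A(0,1)\subset-\mathrm{int}\,C$. By Theorem 4.4, no such example exists with two objectives, in any number of variables.

Admissibility of a fixed function is preserved under small changes of positive nodes. By Corollary 2.1, $N(A)$ is therefore upper semicontinuous on the region $0<a<b<c$. With Theorem 4.2, this shows that the triples of index $1$ form an open subset of full measure in that region. Thus an arbitrarily small change of the nodes $1,2,4$ can destroy the necessary condition for two objectives. In contrast, every forward three-point difference that includes the node $0$ is valid for all ordering cones.

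Two questions remain open. We have not determined the exact index when $\vartheta$ has denominator at least $3$; there we have the bounds of Theorems 4.3 and 4.5. We also do not know whether validity for $\mathbf R^n_+$ always implies validity for every ordering cone in $\mathbf R^n$, as it does for the differences of Theorem 3.2.
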